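\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\Lo}{\mathcal L}
\newcommand{\hth}{\hat\theta}
\newcommand{\tth}{\tilde\theta}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Optimal Significance Level in Anscombe's Model for Sequential Clinical Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Anscombe's model, a trial of two treatments is stopped so as to maximise the total benefit over a horizon of $N$ patient pairs. For Brownian observations and a flat prior, boundary expansions say that one should stop after $n$ pairs if the nominal p-value is below a constant times $n/N$. We determine the corresponding level for the exact Bayes rule in discrete time. The responses may come from any regular exponential family in which the sign of one natural parameter identifies the better treatment. The prior may have any positive continuous density satisfying a first moment condition. The horizon may be random and depend on the parameter, provided that it is rarely very short.

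For $n$ large but small relative to the horizon, and uniformly for estimates in compact sets, the optimal level is asymptotic to the Brownian level times an explicit factor. This factor tends to one as the estimated effect tends to zero. As the horizon grows, the Bayes rule and the repeated significance test with this level stop at the same pair with probability tending to one. For a known horizon, the same factor applied to the whole Brownian boundary gives the level at all large sample sizes. The results rest on a sharp form of Schwarz's theorem on asymptotic shapes, with nuisance parameters and without an indifference zone.
\end{abstract}

\section{Introduction}

\citet{Anscombe} proposed that a trial comparing two treatments, $A$ and $B$, be designed for the benefit of everyone who will receive one of them, during the trial or afterwards. The resulting Bayes rule is defined by backward induction and has no known closed form. For a Brownian version of the problem with a flat prior, \citet{CP} found that it stops roughly when the nominal one-sided p-value falls below $n/N$, the fraction of the horizon used so far. \citet{JC} let $q$ further patients receive the standard treatment $B$ for each patient in the trial. For small $n/N$ they arrived at the rule of adopting $A$ when
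\begin{equation}\label{eq:old}
p\le \frac{1+2q}{1+q}\,\frac nN .
\end{equation}
They use this rule to argue that a regulator's significance level should depend on the size of the patient population.

The force of that argument depends on whether \eqref{eq:old} belongs to the decision problem or only to its Gaussian version. Jobj\"ornsson and Christensen name non-normal responses, an unknown variance and a horizon depending on the effect as matters outside their analysis, and their method for general priors requires a new numerical solution for each prior. The central limit theorem does not settle the question. A trial with a fixed effect stops after a number of observations of order $\log N$, and so is decided by large deviations.

The present paper answers the question for regular exponential families and positive continuous prior densities, under assumptions (A1)--(A3) below. For $n$ large but small relative to the horizon, and for maximum likelihood estimates $\hth$ in a compact set, the Bayes rule adopts $A$ at the nominal level
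\begin{equation}\label{eq:new}
(1+o(1))\;\frac{1+2q}{1+q}\;\frac{n}{\E^{\tth}[N]}\;K(\hth).
\end{equation}
Here $\tth$ is the best fitting parameter under which the treatments are equivalent. The function $K$ is explicit and continuous, and it equals one when the estimated effect is zero. Thus \eqref{eq:old} is universal when $n$ is much larger than $\log N$, and needs the factor $K$ when $n$ is of order $\log N$. With this factor, a repeated significance test stops at exactly the same pair as the Bayes rule, with probability tending to one.

To formulate the problem, let $n$ and $N$ count pairs of patients, which does not affect their ratio. Within a trial pair, one patient receives each treatment. For every pair there are $2q$ patients outside the trial, where $q\ge0$ is fixed, and these receive $B$ until the trial ends. Let $\Delta(\theta)$ be the expected advantage of $A$ over $B$ for one patient. A rule consists of a stopping time $\tau$ for the responses and a decision $D$, with $D=1$ for $A$ and $D=-1$ for $B$. The trial is cut short if the horizon arrives first. Compared with giving everyone the better treatment, the regret is
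\begin{equation}\label{eq:regret}
|\Delta|\Big\{\big(1+2q\,\I(\Delta>0)\big)(\tau\wedge N)+2(1+q)(N-\tau)^+\,\I(D\Delta<0)\Big\}.
\end{equation}
Minimising its expectation is equivalent to maximising the utility used by \citet{JC}.

Earlier work is reviewed in the next subsection, and the assumptions are stated in Section~\ref{sec:model}. Section~\ref{sec:threshold} locates the Bayes boundary in terms of posterior risk, for a class of losses containing \eqref{eq:regret}. Section~\ref{sec:level} derives \eqref{eq:new}, compares the Bayes rule with the repeated significance test and gives examples. Sample sizes comparable to a known horizon are treated in Section~\ref{sec:whole}. Section~\ref{sec:discussion} is a discussion, and the longer proofs are in the appendices.

\subsection{Related literature}

For normal responses, \citet{LLRS} showed that three simple rules for Anscombe's problem are asymptotically optimal. Optimality of this kind does not identify the constant in \eqref{eq:old}. That constant is due to \citet{CP} for $q=0$ and to \citet{JC} for $q>0$. The latter derivation assumes the form of an expansion for the Brownian boundary and matches terms. Theorem~\ref{thm:whole} includes a proof without this assumption.

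The shape of Bayes regions for composite hypotheses was found to logarithmic accuracy by \citet{Schwarz}; see also \citet{Bickel} and \citet{Fortus}. For separated hypotheses, \citet{Lorden67} located the threshold for the posterior risk within a bounded factor. \citet{Lorden77} introduced the numbers $\Lo$ used below and attained the Bayes risk to within $o(c)$, where $c$ is the cost of an observation, for finitely many parameter values. An unpublished manuscript of his, which we know through \citet{BT}, gives refined tests for separated hypotheses in one-parameter exponential families. The constant in Theorem~\ref{thm:threshold} is therefore Lorden's. Related results for tests of power one are due to \citet{Lerche} and \citet{KLW}.

Without an indifference zone, \citet{Chernoff} expanded the Brownian boundary, and \citet{BY} studied the Brownian approximation to the discrete problem. \citet{Lai} and \citet{LZ} constructed tests that are optimal to first order in exponential families. What appears to be new here is the location of the exact Bayes boundary within a factor $1+o(1)$ on the p-value scale, with nuisance parameters and uniformly from large effects down to vanishing ones.

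Two further ideas are borrowed. Lemma~\ref{lem:exact} is a discrete version of the non-degeneracy argument for obstacle problems \citep{Caffarelli}, and Theorem~\ref{thm:same} uses the nonlinear renewal theory of \citet{LS}.

\section{Bayesian formulation with general response distributions}\label{sec:model}

We make the following assumptions.
\begin{enumerate}
\item[(A1)] Given $\theta$, the pairs yield independent observations $X_1,X_2,\ldots\in\R^d$ with density $e^{\theta\cdot x-\psi(\theta)}$ with respect to a fixed measure. The family is minimal, and its natural parameter space $\Theta$ is open and meets $\{\theta_1=0\}$. Moreover, $\Delta(\theta)=\theta_1g(\theta)$ with $g$ positive and continuous.
\item[(A2)] The prior has a positive continuous density $\nu$ on $\Theta$.
\item[(A3)] Given $\theta$, the integer $N$ is independent of the observations. Its law may depend on $\theta$ and on a scale $\Lambda\to\infty$. There is a continuous function $h$ with $\inf h>0$ and $\int h|\Delta|\nu\,d\theta<\infty$ such that, uniformly in $\theta$,
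\[
\frac{\E^\theta[N]}{\Lambda h(\theta)}\to1,\qquad\text{and}\qquad \Pb^\theta(N\le k)\to0\quad\text{if } k/\Lambda\to0 .
\]
\end{enumerate}
Assumption (A1) covers binary, Poisson and exponential responses with an unknown baseline, and normal responses with a known or unknown common variance. The limits in (A3) hold for the known horizon $N=\Lambda$. They also hold for $N=\lceil\Lambda h(\theta)H\rceil$ with $H$ an independent positive variable of mean one, for instance exponential or Lomax.

\subsection{Costs and losses}

Let $c_k(\theta)$ be the cost of observation $k+1$ and $w_k(\theta)$ the loss from a wrong decision after $k$ observations. Averaging \eqref{eq:regret} over $N$ gives
\begin{equation}\label{eq:anscombe}
c_k=\big(1+2q\,\I(\theta_1>0)\big)|\Delta|\,\Pb^\theta(N>k),\qquad w_k=2(1+q)|\Delta|\,\E^\theta[(N-k)^+].
\end{equation}
Only a few properties of these functions are needed. Say that $f$ is \emph{of order} $\gamma\ge0$ if $\int f\nu\,d\theta<\infty$ and $f=|\theta_1|^\gamma f_\pm$ on $\{\pm\theta_1>0\}$, where $f_+$ and $f_-$ are positive and continuous on $\Theta$.
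\begin{enumerate}
\item[(L)] There are a function $c$ of order $\beta$, a function $w$ of order $\gamma\ge\beta$ and a constant $\kappa_0$, none depending on $\Lambda$, such that
\[
0\le c_k\le c,\qquad w_k\ge0,\qquad 0\le w_k-w_{k+1}\le\kappa_0c .
\]
Further, $c_k/c\to1$ and $w_k/(\Lambda w)\to1$ uniformly on $\{\theta_1\ne0\}$ as $\Lambda\to\infty$ and $k/\Lambda\to0$.
\end{enumerate}
Under (A3), the functions \eqref{eq:anscombe} satisfy (L) with $\beta=\gamma=1$ and
\[
c=\big(1+2q\,\I(\theta_1>0)\big)|\Delta|,\qquad w=2(1+q)h|\Delta| .
\]
Condition (L) also covers classical sequential testing with unit sampling cost and loss $\Lambda$ or $\Lambda|\theta_1|$.

A \emph{state} $(n,x)$ consists of a sample size and a sample mean. Put $\ell_x(\theta)=\theta\cdot x-\psi(\theta)$ and
\[
[f]=\int f(\theta)e^{n\ell_x(\theta)}\nu(\theta)\,d\theta ,
\]
and let $[f]_\pm$ be the same integral over $\{\pm\theta_1>0\}$. Up to the normalising factor $[1]$, the posterior risks of choosing $A$ and $B$ at once are $R_A=[w_n]_-$ and $R_B=[w_n]_+$. We write
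\[
R=R_A\wedge R_B,\qquad C=[c].
\]
When a state is given, $X_1,X_2,\ldots$ denote the future observations and $(\F_k)$ their filtration. The minimal risk is
\[
V(n,x)=\inf_{\tau,D}\Big[\E^\theta\Big(\sum_{k<\tau}c_{n+k}+w_{n+\tau}\I(D\theta_1<0)\Big)\Big].
\]
The \emph{Bayes rule} continues while $V<R$. It stops at the first time $\tau^*$ with $V=R$ and takes the decision of smaller risk. For the problem \eqref{eq:regret} this is the smallest optimal stopping time \citep{CRS}, where $\tau^*=\infty$ means running the trial up to the horizon.

\subsection{Likelihood quantities}

For $x$ in the open set $\mathcal X=\nabla\psi(\Theta)$, the function $\ell_x$ is strictly concave and has compact superlevel sets \citep[Chapter 9]{BN}. Let $\hth$ be its maximiser and $\tth$ its maximiser subject to $\theta_1=0$. Both are smooth in $x$. Define
\[
I=\ell_x(\hth)-\ell_x(\tth),\qquad s=\frac{\partial\ell_x}{\partial\theta_1}(\tth),\qquad z=\sgn(\hth_1)\sqrt{2nI},\qquad p=1-\Phi(|z|),
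\]
where $\Phi$ is the standard normal distribution function, with density $\phi$. Thus $p$ is the nominal one-sided p-value of the likelihood ratio test. Let $J=\nabla^2\psi$, and let $J_0$ be $J$ without its first row and column, with $\det J_0=1$ if $d=1$. Put $v=\det J/\det J_0=1/(J^{-1})_{11}$.

Finally, write $\hat\Pb=\Pb^{\hth}$ and $\tilde\Pb=\Pb^{\tth}$, and let $Z_k$ be the log likelihood ratio of $\hat\Pb$ to $\tilde\Pb$ on $\F_k$. For $\hth_1\ne0$, Lorden's number is
\begin{equation}\label{eq:L}
\Lo=\exp\Big\{-\sum_{k\ge1}\frac1k\Big(\hat\Pb(Z_k\le0)+\tilde\Pb(Z_k>0)\Big)\Big\}.
\end{equation}
Since $x=\nabla\psi(\hth)$, each of $\tth$, $I$, $s$ and $\Lo$ is a function of $\hth$ alone.

\section{The stopping threshold}\label{sec:threshold}

Suppose that $z$ is large. The cost of continuing then comes from parameters near $\hth$, and the risk of stopping from parameters near $\tth$. The choice between the two is settled within about $1/I=2n/z^2$ further observations, which are too few to distinguish parameters within either group. Locally, the problem is thus one of testing $\hat\Pb$ against $\tilde\Pb$. This leads to the index
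\[
U=\Lo R/C .
\]

\begin{theorem}\label{thm:threshold}
Assume (A1), (A2) and (L). For every compact $\Theta'\subset\Theta$ and $\varepsilon\in(0,1)$ there is an $\eta>0$ such that the following holds at all states with $\hth\in\Theta'$, $n\ge1/\eta$ and $n^{1+(\gamma-\beta)/2}\le\eta\Lambda$.
\begin{enumerate}
\item If $|z|\ge1$ and $U\le1-\varepsilon$, the Bayes rule stops and takes $D=\sgn z$.
\item If $|z|<1$ or $U\ge1+\varepsilon$, the Bayes rule continues.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. The set $\Theta'$ is allowed to meet $\{\theta_1=0\}$, where $\Lo$ tends to zero.

\section{The optimal significance level}\label{sec:level}

We now translate the threshold into a p-value. Let $n/\Lambda\to0$ and $z\to\infty$, with $\hth$ in a compact set. The Laplace approximations of Lemma~\ref{lem:laplace} give $R\sim\Lambda[w]_-$ and $C\sim[c]_+$, and hence
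\begin{equation}\label{eq:U}
U\sim\Gamma(\gamma+1)\,\frac{w_-(\tth)\nu(\tth)}{c(\hth)\nu(\hth)}\left(\frac{\det J(\hth)}{\det J_0(\tth)}\right)^{1/2}\frac{\Lambda\Lo\sqrt n}{(ns)^{\gamma+1}}\;\phi(z).
\end{equation}
As a check, take unit variance normal observations, $c=1$ and $\hth\to0$. For $w=|\theta|$ and $t=n\Lambda^{-2/3}$, the equation $U=1$ becomes $z^2=\log t^{-3}-\log8\pi+o(1)$. For $w=1$ and $t=n/\Lambda$, it becomes $z^2=2\log t^{-1}+\log\log t^{-1}-\log4\pi+o(1)$. These are the Brownian expansions of \citet{Chernoff} and \citet{Lai}.

In Anscombe's model, $\gamma=1$, $w_-=2(1+q)hg$ and $c(\hth)=(1+2q)\hth_1g(\hth)$. For $z\to-\infty$ the factor $1+2q$ is absent. Since $\phi(z)\sim p\sqrt{2nI}$, formula \eqref{eq:U} reduces in both cases to $U\sim p/\alpha$, where
\begin{equation}\label{eq:alpha}
\alpha=\kappa_\pm\,\frac{n}{\Lambda h(\tth)}\,K(\hth),\qquad\kappa_+=\frac{1+2q}{1+q},\qquad\kappa_-=\frac1{1+q}.
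\end{equation}
The sign is that of $z$, taken as $+$ when $z=0$, and
\begin{equation}\label{eq:K}
K(\hth)=\frac{g(\hth)\nu(\hth)}{g(\tth)\nu(\tth)}\cdot\frac I{\Lo}\cdot\frac{s^2|\hth_1|}{(2I)^{3/2}}\left(\frac{\det J_0(\tth)}{\det J(\hth)}\right)^{1/2}.
\end{equation}
As $\hth_1\to0$ we have $s\sim v\hth_1$, $2I\sim v\hth_1^2$ and $\Lo\sim I$, by \eqref{eq:orders} and Lemma~\ref{lem:simple}. So $K$ extends to a positive continuous function on $\Theta$ which equals one on $\{\theta_1=0\}$.

Suppose instead that $z$ stays bounded while $n\to\infty$ and $n/\Lambda\to0$. Then $p/\alpha\to\infty$, and the Bayes rule eventually continues by Step~1 of Appendix~\ref{app:threshold}. Every sequence of states has a subsequence of one of these two kinds. Together with Theorem~\ref{thm:threshold}, this establishes

\begin{theorem}\label{thm:level}
Consider the regret \eqref{eq:regret} under (A1)--(A3). For every compact $\Theta'\subset\Theta$ and $\varepsilon\in(0,1)$ there is an $\eta>0$ such that, whenever $\hth\in\Theta'$ and $1/\eta\le n\le\eta\Lambda$, the Bayes rule
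\[
\text{stops with $D=\sgn z$ if } p\le(1-\varepsilon)\alpha,\qquad\text{and continues if } p\ge(1+\varepsilon)\alpha .
\]
\end{theorem}

\subsection{The Bayes rule as a repeated significance test}

Let $\tau_\alpha$ be the first $n\ge1$ at which the sample mean lies in $\mathcal X$ and $p\le\alpha$, and take $D=\sgn z$ at that time. This rule involves no backward induction. Under a fixed effect, $\log p$ moves in steps of order one, so it usually jumps over the narrow band that Theorem~\ref{thm:level} leaves undecided.

\begin{theorem}\label{thm:same}
Consider the regret \eqref{eq:regret} under (A1)--(A3). For every $\theta$ with $\theta_1\ne0$,
\[
\Pb^\theta\big(\tau^*=\tau_\alpha\text{ and both rules choose the better treatment}\big)\to1,\qquad\Lambda\to\infty .
\]
The same holds when $\theta$ is drawn from the prior.
\end{theorem}

The proof is in Appendix~\ref{app:same}. Lattice responses are included.

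\subsection{Some examples}

\begin{example}
For normal responses with known variance, let $X$ be the standardised difference within a pair, so that $X\sim\mathcal N(\theta,1)$. Then $\tth=0$, $s=\hth$ and $2I=\hth^2$, giving
\[
K(\hth)=\frac{\nu(\hth)}{\nu(0)}\cdot\frac{\hth^2}2\exp\Big\{2\sum_{k\ge1}\frac1k\Phi\Big(-\frac{|\hth|\sqrt k}2\Big)\Big\}.
\]
For moderate $\hth$, the factor after the prior ratio is close to $e^{0.583|\hth|}$ \citep{Siegmund}.
\end{example}

\begin{example}
Let the differences be $\mathcal N(\mu,\sigma^2)$ with both parameters unknown, and let $\nu_0(\mu,\sigma)$ be the prior density with respect to $d\mu\,d\sigma/\sigma$. Here $\theta=(\mu/\sigma^2,-1/(2\sigma^2))$, $g\nu=\sigma^6\nu_0$ and $\det J=2\sigma^6$. With $t=\hat\mu/\hat\sigma$ we have $\tilde\sigma^2=\hat\sigma^2(1+t^2)$, $s=\hat\mu$, $J_0(\tth)=2\tilde\sigma^4$ and $2I=\log(1+t^2)$. Therefore
\[
K=\frac{\nu_0(\hat\mu,\hat\sigma)}{\nu_0(0,\tilde\sigma)}\cdot\frac I\Lo\cdot\frac1{(1+t^2)^2}\left(\frac{t^2}{\log(1+t^2)}\right)^{3/2}.
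\]
\end{example}

\begin{example}
For binary responses, let the success probabilities $(\pi_A,\pi_B)$ have prior density $\nu_0$. Take $\theta_1$ to be the log odds ratio and $\theta_2$ the log odds under $B$. Put $\bar\pi=(\hat\pi_A+\hat\pi_B)/2$ and $\bar v=\bar\pi(1-\bar\pi)$, and let $v_A$, $v_B$ be the estimated response variances. Then $s=(\hat\pi_A-\hat\pi_B)/2$, $\det J(\hth)=v_Av_B$ and $J_0(\tth)=2\bar v$, so that
\[
K=\frac{\nu_0(\hat\pi_A,\hat\pi_B)}{\nu_0(\bar\pi,\bar\pi)}\cdot\frac I\Lo\cdot\frac{\sqrt{v_Av_B}}{\bar v}\left(\frac{(\hat\pi_A-\hat\pi_B)^2}{4\bar vI}\right)^{3/2}.
\]
\end{example}

\section{The whole boundary for a known horizon}\label{sec:whole}

When $N$ is known, the restriction to small $n/N$ can be removed. Let $(Y_r)_{0<r\le1}$ be a continuous process with independent centred normal increments, where $Y_{r'}-Y_r$ has variance $1/r-1/r'$. This is the posterior mean of a Brownian drift under a flat prior. With $\chi(y)=|y|+2qy^+$, the standardised problem of \citet[Section 6.1]{JC} is, up to a change of time,
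\begin{equation}\label{eq:brown}
F(r,y)=\sup_{r\le\tau\le1}\E_{(r,y)}\big[(1-\tau)\chi(Y_\tau)\big].
\end{equation}
Its continuation set has the form $-y_-(r)<y<y_+(r)$, as recalled in Appendix~\ref{app:whole}. The associated p-value boundaries are
\[
b_p^\pm(r)=1-\Phi\big(\sqrt r\,y_\pm(r)\big).
\]
They depend only on $q$, and can be computed from the integral equations in that paper.

\begin{theorem}\label{thm:whole}
We have $b_p^\pm(r)\sim\kappa_\pm r$ as $r\to0$. Further, consider the regret \eqref{eq:regret} with known $N$, under (A1), (A2) and $\int|\Delta|\nu\,d\theta<\infty$. For every compact $\Theta'\subset\Theta$ and $\varepsilon\in(0,1)$ there is an $n_0$ such that, whenever $\hth\in\Theta'$ and $n_0\le n<N$, the Bayes rule
\begin{align*}
\text{stops with $D=\sgn z$ if }\ &p\le(1-\varepsilon)K(\hth)\,b_p^\pm(n/N),\\
\text{and continues if }\ &p\ge(1+\varepsilon)K(\hth)\,b_p^\pm(n/N),
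\end{align*}
the sign being that of $z$.
\end{theorem}

The proof is in Appendix~\ref{app:whole}.

\section{Discussion}\label{sec:discussion}

\subsection{Model applications}

On the boundary $p=\alpha$ we have $z^2=O(\log\Lambda)$, and hence $\hth_1^2=O(n^{-1}\log\Lambda)$. If $\log\Lambda\ll n\ll\Lambda$, then $K\to1$ there. The level for adopting $A$ is then $\kappa_+n/\E^{\tth}[N]$ for every prior and response distribution covered above. In this range the regulatory argument of \citet{JC} does not depend on normality, on a known variance or on a flat prior.

A trial with a fixed effect stops earlier, where the prior enters through the ratio $\nu(\hth)/\nu(\tth)$. An assessor for whom this ratio is half as large should use half the level. Observing in discrete time always raises the level, since $\Lo\le I$.

Monetary costs can also be included. If each trial pair costs an additional $c^*>0$, then (L) holds with $\beta=0$. For $z\ge1$ and $1\ll n\ll\Lambda^{2/3}$, formula \eqref{eq:U} shows that the level is multiplied by $1+c^*/\{(1+2q)\Delta(\hth)\}$.

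\subsection{The random horizon}

\citet{JC} ask what happens if a very effective treatment is also slower to become obsolete. Under (A3) and for $1\ll n\ll\Lambda$, the law of $N$ enters the level only through $\E^{\tth}[N]$. The expected horizon at the estimated effect plays no part. The horizon determines the cost of a wrong decision, and if the decision is wrong, the parameter is close to $\tth$.

\subsection{Limitations and further research}

The theorems give no rate of convergence. The approximations improve with $z$, which grows only like $\sqrt{\log\Lambda}$, so numerical work is needed before the levels are used at a given horizon. The results also concern stopping regions and stopping times. They do not bound the excess Bayes regret of $\tau_\alpha$, which depends on rare events and on effects of order $\Lambda^{-1/2}$. Curved models, delayed responses and more than two treatments are not covered.

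\appendix

\section{Auxiliary results}\label{app:aux}

A \emph{sequence of states} is a sequence of triples $(\Lambda,n,x)$ with $n\to\infty$ and $x\to x^\circ\in\mathcal X$, along which $z$ has a finite or infinite limit. Its index is suppressed. We take $z\ge0$, the other case following by exchanging the roles of $A$ and $B$. Statements proved for all such sequences yield uniform statements by passing to subsequences. The letter $b$ denotes positive constants, and $\asymp$ means that a ratio is bounded away from $0$ and $\infty$.

Write $\delta=\hth_1$. Since $\nabla\ell_x(\hth)=0$ and $\nabla\ell_x(\tth)=se_1$, we have $\bar J(\hth-\tth)=se_1$, where $\bar J$ is the average of $J$ on the segment between the two points. Consequently
\begin{equation}\label{eq:orders}
|\hth-\tth|\asymp s\asymp\delta,\quad z\asymp\sqrt n\,\delta,\qquad\text{and}\qquad s\sim v\delta,\quad 2I\sim v\delta^2\quad\text{if }\delta\to0 .
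\end{equation}
Also, $\nabla_xI=\hth-\tth$.

Let $\Theta''$ be the compact convex set on which $\ell_{x^\circ}\ge\ell_{x^\circ}(\tth(x^\circ))-2$. Eventually $\ell_x\le\ell_x(\tth)-1$ on its boundary, and by concavity also outside it. On $\Theta''$, Taylor's formula gives
\begin{equation}\label{eq:quad}
\ell_x(\theta)\le\ell_x(\hth)-b|\theta-\hth|^2,\qquad\ell_x(\theta)\le\ell_x(\tth)+s\theta_1-b|\theta-\tth|^2 .
\end{equation}

\subsection{Laplace approximations}

Put $\Omega=n^{-d/2}e^{n\ell_x(\tth)}$. Let $\Pi_f^\pm$ be the probability measure with density proportional to the integrand of $[f]_\pm$.

\begin{lemma}\label{lem:laplace}
Let $f$ be of order $\gamma$. Along a sequence of states, $\Pi_f^\pm(\Theta\setminus\Theta'')=O(e^{-n/2})$, and the following hold.

(a) If $z\to\infty$, then
\begin{align*}
[f]_+&\sim(2\pi)^{d/2}f(\hth)\nu(\hth)\det J(\hth)^{-1/2}\,e^{z^2/2}\,\Omega,\\
[f]_-&\sim(2\pi)^{(d-1)/2}\Gamma(\gamma+1)f_-(\tth)\nu(\tth)\det J_0(\tth)^{-1/2}\sqrt n\,(ns)^{-\gamma-1}\,\Omega,
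\end{align*}
so that $[f]_-/[f]_+=O(e^{-z^2/2})$. The variable $\sqrt n(\theta-\hth)$ is tight under $\Pi_f^+$, and $\sqrt n(\theta-\tth)$ is tight under $\Pi_f^-$. For fixed $\rho>0$, $\Pi_f^+(|\theta-\hth|>\rho\delta)=O(e^{-bz^2})$.

(b) If $z$ is bounded, then $[f]_\pm\asymp n^{-\gamma/2}\Omega$. The posterior law of $\sqrt n(\theta-\hth)$ tends to $\mathcal N(0,J(\theta^\circ)^{-1})$, where $\theta^\circ=\hth(x^\circ)$, and $n^{\gamma/2}f$ is uniformly integrable under the posteriors.

(c) If $n'/\{n(1+z)^2\}\to\infty$, there is a decision $D$ based on $n'$ further observations for which $[f\,\Pb^\theta(D\theta_1<0)]=o([f]_-\wedge[f]_+)$.
\end{lemma}

\begin{proof}
The complement of $\Theta''$ contributes $O(n^{d/2}e^{-n}\Omega)$ to each integral. Every main term is at least $\Omega$ times a fixed negative power of $n$. It therefore suffices to work on $\Theta''$.

For $[f]_+$ in (a), substitute $\theta=\hth+t/\sqrt n$ and divide the integrand by its value at $\hth$. Since $\sqrt n\delta\to\infty$, the result tends to $\exp(-t^\top J(\theta^\circ)t/2)$. By \eqref{eq:quad} it is dominated by a multiple of $(1+|t|)^\gamma e^{-b|t|^2}$. This gives the first formula and tightness. It also gives the tail bound, because $z^2=O(n)$.

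For $[f]_-$, substitute $\theta=\tth+(-t_1/(ns),\,t'/\sqrt n)$ with $t_1>0$ and $t'\in\R^{d-1}$. As $\sqrt ns\to\infty$, the exponent $n(\ell_x(\theta)-\ell_x(\tth))$ equals $-t_1-t'^\top J_0(\tth)t'/2+o(1)$. After the factor $(ns)^{-\gamma}$ is taken out, \eqref{eq:quad} gives domination by a multiple of $t_1^\gamma e^{-t_1-b|t'|^2}$. This yields the second formula and tightness. By \eqref{eq:orders}, the ratio of the two expressions is of order $z^{-2\gamma-1}e^{-z^2/2}$.

In (b), $\sqrt n\delta$ converges. The first substitution, applied to $n^{\gamma/2}f$ and to the function $1$, gives all the claims with the same dominating function.

For (c), let $D$ be the sign of $\hth_1(\bar X)$, where $\bar X$ is the mean of the new observations, and let $D=1$ if $\bar X\notin\mathcal X$. The map $\hth(\cdot)$ is Lipschitz near the compact set $\nabla\psi(\Theta'')$. For $\theta\in\Theta''$, an error therefore requires $|\bar X-\nabla\psi(\theta)|\ge b|\theta_1|$. By the exponential Markov inequality, this has probability $O(e^{-bn'\theta_1^2})$. Using \eqref{eq:quad} and $ns=o(\sqrt{n'})$, the contribution of $\Theta''$ is at most a multiple of
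\[
\sqrt n\,\Omega\int_\R|t|^\gamma e^{nst-bn't^2}dt=O\big(\sqrt n\,\Omega\,(n')^{-(\gamma+1)/2}\big).
\]
By (a) and (b), $[f]_-\wedge[f]_+\asymp\sqrt n\,\Omega\,\{n(1+z)^2\}^{-(\gamma+1)/2}$, which proves (c).
\end{proof}

\subsection{Two simple hypotheses}

For $u>1$, let $T_u=\inf\{k:Z_k\ge\log u\}$. Part (a) below is classical \citep{Lorden77}, and we include its short proof.

\begin{lemma}\label{lem:simple}
Let $\delta>0$, with $\hth$ in a compact subset of $\Theta$.

(a) Every stopping time satisfies $\tilde\Pb(\tau=\infty)\le\Lo\,\hat\E\tau$. Moreover,
\[
\Lo\,\hat\E T_u\le u\,\tilde\Pb(T_u=\infty),\qquad\tilde\Pb(T_u=\infty)\ge1-1/u .
\]

(b) There are constants $b_0,\rho_0>0$ such that, with $\lambda=b_0\delta^2$,
\[
\E^\theta e^{-Z_1/2}\le e^{-\lambda}\ \text{ if }|\theta-\hth|\le\rho_0\delta,\qquad\E^\theta e^{Z_1/2}\le e^{-\lambda}\ \text{ if }|\theta-\tth|\le\rho_0\delta .
\]

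(c) $\Lo$ is positive and continuous, $\Lo\le I$, and $\Lo/I\to1$ as $\delta\to0$. In particular, $\Lo\asymp\delta^2$.

(d) Let $M\ge1$ and $m=\lceil M/\lambda\rceil$. Uniformly in $\tau$, $M$ and $\hth$,
\[
\tilde\Pb(\tau>m)\le\Lo\,\hat\E(\tau\wedge m)+O(e^{-M/2}).
\]
\end{lemma}

\begin{proof}
(a) For $a>0$, consider
\[
H(a)=\inf_{\tau\ge0}\big\{\hat\E\tau+a\tilde\Pb(\tau<\infty)\big\}=\inf_{\tau\ge0}\hat\E\big[\tau+ae^{-Z_\tau}\big].
\]
The function $H$ is concave, equals $a$ for $a\le1$, and is less than $a$ for large $a$. So there is an $a^*$ such that $H(a)=a$ exactly when $a\le a^*$. By Markov optimal stopping theory \citep{CRS}, it is optimal to stop as soon as $ae^{-Z_k}\le a^*$. As $a\downarrow a^*$, these times decrease to $T=\inf\{k:Z_k>0\}$, which by Fatou's lemma is optimal at $a^*$. Hence $a^*=\hat\E T/\tilde\Pb(T=\infty)$. Spitzer's identities \citep[Chapter VIII]{Siegmund} state that
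\[
\hat\E T=\exp\sum_{k\ge1}k^{-1}\hat\Pb(Z_k\le0),\qquad\tilde\Pb(T=\infty)=\exp\Big(-\sum_{k\ge1}k^{-1}\tilde\Pb(Z_k>0)\Big).
\]
Thus $a^*=1/\Lo$. The first inequality says that $\tau=0$ is optimal at $a^*$. The second says that $T_u$ is at least as good as $\tau=0$ at $ua^*$. The third is the maximal inequality for the $\tilde\Pb$-martingale $e^{Z_k}$.

(b) At $\theta=\hth$ and $\theta=\tth$ respectively, the logarithms of the two expectations equal
\[
\psi\big((\hth+\tth)/2\big)-\big(\psi(\hth)+\psi(\tth)\big)/2\le-b\delta^2 .
\]
Their gradients in $\theta$ are $O(\delta)$ nearby, so it suffices to take $\rho_0$ small.

(c) The sum of the two probabilities in \eqref{eq:L} is the integral of the minimum of two densities, and hence is continuous in $\hth$. It is at most $2e^{-k\lambda}$ by (b). So $\Lo$ is positive and continuous. Wald's identity gives
\[
\tilde\Pb(T=\infty)=\hat\E(1-e^{-Z_T})\le\hat\E Z_T=I\,\hat\E T,
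\]
that is, $\Lo\le I$. Now fix $u>1$ and let $\omega=\hat\E Z_{T_u}-\log u$, so that $I\,\hat\E T_u=\log u+\omega$. The overshoot is at most the last increment, and $\hat\E Z_1^4=O(I^2)$. Therefore
\[
\omega^4\le\hat\E T_u\;\hat\E Z_1^4=O(I)(\log u+\omega),
\]
and $\omega\to0$ as $\delta\to0$. By (a), $\Lo/I\ge(1-1/u)/(\log u+\omega)$. Let $\delta\to0$ and then $u\downarrow1$.

(d) On $\{\tau>m\}$, replace $\tau$ by the first $k\ge m$ with $Z_k\ge M$. The new stopping time is infinite with $\tilde\Pb$-probability at least $\tilde\Pb(\tau>m)-e^{-M}$. Its $\hat\Pb$-mean exceeds $\hat\E(\tau\wedge m)$ by at most
\[
\sum_{k\ge m}\hat\Pb(Z_k<M)\le\sum_{k\ge m}e^{M/2-k\lambda}\le\frac{e^{-M/2}}{1-e^{-\lambda}} .
\]
The claim follows from (a) and $\Lo\asymp\lambda$.
\end{proof}

\subsection{From approximate to exact stopping}

Let $G=R_A-V\ge0$ be the largest possible saving over choosing $A$ at once. The \emph{$\rho$-neighbours} of $(n,x)$ are the states
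\[
\Big(n+k,\ x+\frac W{n+k}\Big),\qquad0\le k\le\rho^2/\delta^2,\quad|W|\le\rho/\delta .
\]

\begin{lemma}\label{lem:exact}
Consider a sequence of states with $\delta\to0$ and $\lim z>0$. Assume one of the following:
\begin{enumerate}
\item[(i)] (L) holds, $z\to\infty$ and $n/\Lambda\to0$;
\item[(ii)] the losses are \eqref{eq:anscombe} with $N$ known.
\end{enumerate}
Suppose that, for some $\rho>0$ and uniformly over the $\rho$-neighbours, $\delta^2R_A/C$ is bounded and $\delta^2G/C\to0$. Then $G(n,x)=0$ eventually.
\end{lemma}

\begin{proof}
Mark quantities at a neighbour by a prime. We have $|x'-x|=O(\rho\delta/z^2)$ and $k=O(\rho^2n/z^2)$. After decreasing $\rho$, we may assume that $\delta'\asymp\delta$ and $n'\asymp n$. We claim that, at all neighbours (with $n'<N$ in case (ii)),
\begin{equation}\label{eq:drift}
R_B'>R_A',\qquad[c_{n'}]'-[w_{n'}-w_{n'+1}]'_-\ge bC' .
\end{equation}
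In case (i), this follows from (L) and $[f]'_-=o([f]'_+)$. In case (ii), $R'_B-R'_A=2(1+q)(N-n')[\Delta]'$, and the second expression equals $(1+2q)[\Delta]'$. Since $z'$ is bounded away from zero, Lemma~\ref{lem:laplace} gives $[\Delta]'\asymp[|\Delta|]'\asymp C'$. This proves \eqref{eq:drift}.

Run the future observations under $\hat\Pb$, with $\hth$ fixed at its value in the initial state. Then $W_k=\sum_{i\le k}(X_i-x)$ is a centred random walk, and the state after $k$ steps is $(n+k,\,x+W_k/(n+k))$. Let $L_k=\prod_{i\le k}e^{\hth\cdot X_i-\psi(\hth)}$, and let $G_k$ be the value of $G$ at that state divided by $L_k$.

By Lemma~\ref{lem:laplace}, $C\asymp\delta^\beta n^{-d/2}e^{n\ell_x(\hth)}$, and likewise at a neighbour. Moreover,
\[
L_ke^{n\ell_x(\hth)}=e^{n'\ell_{x'}(\hth)},\qquad0\le n'\big(\ell_{x'}(\hth')-\ell_{x'}(\hth)\big)=O(n|x'-x|^2)=O(1).
\]
Hence $C'/L_k\asymp C$ whenever the current state is a neighbour.

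Let $\sigma\ge1$ be the first $k$ with $k\ge\rho^2/(4\delta^2)$ or $|W_k|\ge\rho/(2\delta)$, and put
\[
\zeta=\sigma\wedge\inf\{k\ge0:G_k=0\}.
\]
For $k<\zeta$ we have $V'<R'_A<R'_B$, so the Bayes rule continues. The dynamic programming equation and \eqref{eq:drift} then give
\[
\hat\E[G_{k+1}\mid\F_k]-G_k=\frac{[c_{n'}]'-[w_{n'}-w_{n'+1}]'_-}{L_k}\ge bC .
\]
Summing up to the bounded time $\zeta$, we get
\begin{equation}\label{eq:lower}
\hat\E G_\zeta\ge bC\,\hat\E\zeta .
\end{equation}

For an upper bound, call step $k$ long if $|X_k-x|>\rho/(2\delta)$. For $\theta\in\Theta''$, a long step has probability $O(\delta^4)$. Using $G\le R_A$ and the first statement of Lemma~\ref{lem:laplace}, we find for $k<\zeta$ that
\[
\hat\E\big[G_{k+1}\I(\text{step $k+1$ is long})\mid\F_k\big]\le\frac{R'_A}{L_k}\,O(\delta^4+e^{-n/2})=o(C),
\]
because $R_A'/L_k=O(C/\delta^2)$ and $\delta^2\ge b/n$. If $\zeta=\sigma$ and the last step is not long, the final state is a $\rho$-neighbour and $G_\zeta=o(C/\delta^2)$. If $\zeta<\sigma$, then $G_\zeta=0$. By Wald's second identity,
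\[
\hat\Pb(\zeta=\sigma)\le4\rho^{-2}\delta^2\,\hat\E\big(\zeta+|W_\zeta|^2\big)=O(\delta^2)\,\hat\E\zeta .
\]
Altogether $\hat\E G_\zeta\le o(C)\,\hat\E\zeta$. In view of \eqref{eq:lower}, eventually $\zeta=0$, which means that $G(n,x)=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\begin{proof}
If the theorem fails, it fails along a sequence of states with $n^{1+(\gamma-\beta)/2}/\Lambda\to0$. We show in four steps that there is no such sequence.

\medskip\noindent\underline{Step 1 (bounded $z$):}
By Lemma~\ref{lem:laplace}(b), $R\asymp\Lambda n^{-\gamma/2}\Omega$ and $C\asymp n^{-\beta/2}\Omega$. Hence $nC=o(R)$. Choose $n'$ with $n'/n\to\infty$ and $n'C=o(R)$. Taking $n'$ further observations and the decision of Lemma~\ref{lem:laplace}(c) has risk $o(R)$, so the Bayes rule eventually continues. If $z\ge1$, then $\Lo\asymp1/n$ and $U\to\infty$. Neither assertion of the theorem is violated.

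\medskip
From now on $z\to\infty$, so that $R=R_A=o(R_B)$. We may assume that $U\to u\in[0,\infty]$ and that $\delta$ converges. Fix $M\ge1$ and let $m=\lceil M/\lambda\rceil$. Then $\Lo m$ is bounded and $m/n\to0$.

Let $Q_\pm$ be the mixtures of the laws $\Pb^\theta$ over $\Pi_w^\pm$. Let $P$ be their mixture over the density $ce^{n\ell_x}\nu/C$. On $\F_m$, the Kullback--Leibler divergence between $\Pb^\theta$ and $\Pb^{\theta'}$ is $O(m|\theta-\theta'|^2)$ for $\theta,\theta'\in\Theta''$. The tightness in Lemma~\ref{lem:laplace}(a) therefore gives, in total variation on $\F_m$,
\begin{equation}\label{eq:TV}
\|P-\hat\Pb\|\to0,\qquad\|Q_+-\hat\Pb\|\to0,\qquad\|Q_--\tilde\Pb\|\to0 .
\end{equation}
Below, $o(1)$ refers to the limit with $M$ fixed, while the constants in $O(e^{-M})$ and $O(e^{-M/2})$ do not depend on $M$.

\medskip\noindent\underline{Step 2 (continuation if $u>1$):}
Fix $u'\in(1,u)$, and put $T=T_{u'}$ and $n'=\lceil nz^4\rceil$. Stop at $T$ and choose $A$ if $T\le n'$. Otherwise stop after $n'$ observations and use the decision of Lemma~\ref{lem:laplace}(c). Since $c_{n+k}\le c$ and $w_{n+k}\le w_n\sim\Lambda w$, the risk is at most
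\begin{equation}\label{eq:riskup}
C\,\E_P(T\wedge n')+R_A\{Q_-(T<\infty)+o(1)\}.
\end{equation}
For $|\theta-\tth|\le\rho_0\delta$, Lemma~\ref{lem:simple}(b) makes $e^{Z_k/2}$ a supermartingale, and so $\Pb^\theta(m<T<\infty)\le e^{-M}$. These $\theta$ have $\Pi_w^-$-mass tending to one. By \eqref{eq:TV},
\[
Q_-(T<\infty)\le\tilde\Pb(T<\infty)+e^{-M}+o(1).
\]
For $|\theta-\hth|\le\rho_0\delta$ we have $\Pb^\theta(T>k)\le\sqrt{u'}e^{-k\lambda}$. The remaining $\theta$ have weight $O(e^{-bz^2})$ in the mixture $P$, and $\Lo n'=O(z^6)$. Using \eqref{eq:TV} again,
\[
\Lo\,\E_P(T\wedge n')\le\Lo\,\hat\E T+O(e^{-M})+o(1).
\]
By Lemma~\ref{lem:simple}(a), the ratio of \eqref{eq:riskup} to $R_A$ is thus at most
\[
1-(1-u'/u)(1-1/u')+O(e^{-M})+o(1).
\]
For large $M$ this is eventually less than one, so the Bayes rule continues.

\medskip\noindent\underline{Step 3 (little can be saved if $u\le1$):}
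At each state, take any rule $(\tau,D)$ whose risk $\mathcal R$ is at most $R_A$. Let $\mathcal E=\{\tau\le m,\ D=-1\}$. Since $(n+m)/\Lambda\to0$, condition (L) gives
\[
\mathcal R\ge(1-o(1))\big\{C\,\E_P(\tau\wedge m)+R_AQ_-(\tau\le m,\ D=1)+R_BQ_+(\mathcal E)\big\}.
\]
As $R_A=o(R_B)$, it follows that $Q_+(\mathcal E)\to0$, and so $\hat\Pb(\mathcal E)\to0$. For every $y$,
\[
\tilde\Pb(\mathcal E)\le e^y\,\hat\Pb(\mathcal E)+\tilde\Pb(Z_m<-y),
\]
and $\tilde\E Z_m^2$ is bounded. Hence $\tilde\Pb(\mathcal E)\to0$ as well. Now \eqref{eq:TV} and Lemma~\ref{lem:simple}(d) give
\begin{align}
\frac{\Lo(R_A-\mathcal R)}C&\le u\,\tilde\Pb(\tau>m)-\Lo\,\hat\E(\tau\wedge m)+o(1)\notag\\
&\le-(1-u)\,\Lo\,\hat\E(\tau\wedge m)+O(e^{-M/2})+o(1).\label{eq:saving}
\end{align}
Apply this to nearly optimal rules and let $M\to\infty$. We conclude that $\delta^2G/C\to0$ along every sequence of states with $z\to\infty$, $n/\Lambda\to0$ and $\limsup U\le1$.

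\medskip\noindent\underline{Step 4 (stopping if $u<1$):}
First let $\lim\delta>0$. At a state with $G>0$, some rule with $\tau\ge1$ has $\mathcal R<R_A$. If this happens infinitely often, \eqref{eq:saving} gives $(1-u)\Lo\le O(e^{-M/2})+o(1)$. This is impossible for large $M$, since $\Lo\asymp\delta^2$.

Now let $\delta\to0$. At the $\rho$-neighbours, with $\rho\le1$, we have $n'/n\to1$ and $\delta'/\delta\to1$. Since $\nabla_xI=O(\delta)$ between $x$ and $x'$,
\[
|z'^2-z^2|=O(k\delta^2+\delta|W|)=O(\rho).
\]
By \eqref{eq:orders} and Lemma~\ref{lem:simple}(c), every factor in \eqref{eq:U} other than $\phi(z)$ changes by a ratio tending to one. Hence $U'/U\le e^{O(\rho)}(1+o(1))$. For small $\rho$ we therefore have $U'\le1$ at all neighbours eventually. Step~3 then verifies the hypotheses of Lemma~\ref{lem:exact}, and so $G=0$ eventually. In both cases the Bayes rule stops and chooses $A$.
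\end{proof}

\section{Proof of Theorem \ref{thm:same}}\label{app:same}

An adapted sequence $(\xi_n)$ is called \emph{slowly changing} if $\xi_n/n\to0$ almost surely and, for every $\varepsilon>0$,
\[
\lim_{\rho\downarrow0}\limsup_{n\to\infty}\Pb\Big(\max_{k\le\rho n}|\xi_{n+k}-\xi_n|>\varepsilon\Big)=0 .
\]
We use the nonlinear renewal theorem of \citet{LS} in the form of \citet[Theorem 4.1]{Woodroofe}. Let $(Z_n)$ be a non-arithmetic random walk with positive drift and finite variance, and let $(\xi_n)$ be slowly changing. Then the overshoot of $Z_n+\xi_n$ at its first passage above $y$ has a limit law as $y\to\infty$, and this law has a density.

\begin{proof}
Let $\theta_1>0$, the other case being the same. First fix $n$ and a sample for which $[c]$ and $[w]$ are finite, as they are almost surely. Then $R\sim\Lambda([w]_-\wedge[w]_+)$. A consistent test based on $n'$ further observations has risk at most $n'[c]+2\Lambda[w\,\Pb^\theta(D\theta_1<0)]$ for large $\Lambda$. The last bracket tends to zero as $n'\to\infty$. So the Bayes rule continues at this state for all large $\Lambda$, and $\tau^*\to\infty$ almost surely. Also $\tau_\alpha\to\infty$, since $\alpha\to0$ at every fixed state.

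Let $\Theta'\subset\{\theta_1>0\}$ be a compact neighbourhood of $\theta$. Almost surely, the estimate lies in $\Theta'$ from some time on. Put $\Xi_n=\log(\Lambda\alpha/p)$ when it does, and $\Xi_n=0$ otherwise. This sequence does not depend on $\Lambda$.

For the rest of the proof, $I$, its derivatives and the random walks $Z_n$ and $W_n$ refer to the fixed point $x=\nabla\psi(\theta)$. They are formed from the observations since the start of the trial. Then $Z_n=nI+\nabla_xI\cdot W_n$. Taylor's formula and the law of the iterated logarithm give, almost surely,
\[
\Xi_n=Z_n+\xi_n,\qquad\xi_n=\frac{W_n^\top(\nabla_x^2I)\,W_n}{2n}+\frac32\log n+\text{constant}+o(1).
\]
By Kolmogorov's inequality, $(\xi_n)$ is slowly changing. The matrix $\nabla_x^2I$ is nonzero, since its first diagonal entry is $(J^{-1})_{11}$. The quadratic term therefore has a limit law without atoms.

Let $t(y)=\inf\{n:\Xi_n>y\}$, so that $t(y)/y\to1/I$ almost surely. Take $y=\log\Lambda$ and $\varepsilon>0$. By Theorem~\ref{thm:level} and the first paragraph, both $\tau^*$ and $\tau_\alpha$ lie between $t(y-\varepsilon)$ and $t(y+\varepsilon)$ with probability tending to one. Up to an event of vanishing probability, both rules thus stop at the same time and choose $A$ unless
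\begin{equation}\label{eq:band}
|\Xi_{t(y-\varepsilon)}-y|\le\varepsilon .
\end{equation}
It remains to show that the upper limit of the probability of \eqref{eq:band} tends to zero with $\varepsilon$. If $Z_1$ is non-arithmetic, this follows from the nonlinear renewal theorem.

Suppose instead that $Z_1\in a\mathbb Z$ almost surely for some $a>0$. Then \eqref{eq:band} forces $\xi_{t(y-\varepsilon)}$ to lie within $\varepsilon$ of $y+a\mathbb Z$. By slow change, $\xi_{t(y-\varepsilon)}-\xi_{\lfloor y/I\rfloor}\to0$ in probability. The upper limit is therefore at most the largest mass that the limit law of the quadratic term, taken modulo $a$, gives to an arc of length $4\varepsilon$. This tends to zero with $\varepsilon$, because there are no atoms.

The statement under the prior follows by dominated convergence.
\end{proof}

\section{Proof of Theorem \ref{thm:whole}}\label{app:whole}

\begin{proof}
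\underline{Step 1 (the Brownian boundary):}
Let $r<1$. The difference quotients of $F(r,\cdot)$ lie between $-(1-r)$ and $(1+2q)(1-r)$. Hence $F(r,y)-(1-r)\chi(y)$ is non-increasing in $|y|$ on each half-line. It is positive at $y=0$, so the continuation set is an interval $(-y_-(r),y_+(r))$ around zero.

In the time scale $t=1/r-1/\tau$, the process $Y$ is a standard Brownian motion. The normalised discount factor $(1-\tau)/(1-r)$ becomes
\[
f_r(t)=1-\frac{r^2t}{(1-r)(1-rt)},\qquad0\le t\le1/r-1,
\]
and we set $f_r=0$ afterwards. For $r<r'$, put $a=r^2(1-r')/\{r'^2(1-r)\}$. Since $ar'\le r$, we have $f_{r'}(t)\le f_r(t)\le f_{r'}(at)$. A larger discount factor gives a smaller stopping set, and $\chi$ is positively homogeneous. Brownian scaling therefore yields
\begin{equation}\label{eq:cont}
y_\pm(r')\le y_\pm(r)\le a^{-1/2}y_\pm(r').
\end{equation}
Further, $f_r(t)\le\exp\{-r^2t/(1-r)\}$. For the discount factor $e^{-t/2}$ and any $a'>0$, every maximiser of $\chi(y)/(a'e^y+e^{-y})$ is a stopping point, because the discounted denominator is a martingale \citep{BL}. The maximisers are positive for small $a'$ and negative for large $a'$. By scaling, $y_\pm(r)=O(\sqrt{1-r}/r)$. Together with \eqref{eq:cont}, this shows that $y_\pm$ are finite, non-increasing and continuous on $(0,1]$ if we put $y_\pm(1)=0$.

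\medskip\noindent\underline{Step 2 (convergence of values):}
Consider a sequence of states with $n/N\to r\in(0,1]$ and $z\to z^\circ\in\R$, now of either sign. Evaluate $g$, $v$ and $J$ at $\theta^\circ$, which lies in $\{\theta_1=0\}$. Let $Y^N_k$ be $\sqrt{Nv}/g$ times the posterior mean of $\Delta$ after $k$ pairs in total. We have $c-2(1+q)\Delta^-=(1+2q)\Delta$ and $c-2(1+q)\Delta^+=-\Delta$. Optimising over the decision therefore gives
\[
\frac{(N-n)C-V}{[1]}=g\sqrt{N/v}\;F_N,\qquad F_N=\sup_{n\le\tau\le N}\E\big[(1-\tau/N)\chi(Y^N_\tau)\big],
\]
where the expectation is under the posterior predictive law. By Lemma~\ref{lem:laplace}(b), $Y^N_n\to y=z^\circ/\sqrt r$ and $\E\chi(Y_N^N)$ is bounded. We claim that $F_N\to F(r,y)$. For $r=1$ this is immediate.

For $r<1$, take a grid $r=r_0<\dots<r_j=1$. Allow stopping only at the grid points in \eqref{eq:brown}, and only at $n$ and $\lfloor r_iN\rfloor$, $i\ge1$, in the discrete problem. The processes $\chi(Y)$ and $\chi(Y^N)$ are submartingales with bounded means. Postponing a stopping time to the next allowed time thus loses at most a constant times the mesh, plus $o(1)$. It suffices to prove convergence of the restricted values.

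We use backward induction over the grid. The statement at each grid point is convergence along every sequence of states with limit $x^\circ$ and a finite limit of $z$. In one step, from $n$ to $n'=n+k$, we have $x'-x=W_k/n'$. By Lemma~\ref{lem:laplace}(b) and the central limit theorem given $\theta$, the sum $W_k$ is asymptotically centred normal with covariance $(k+k^2/n)J$. So $x'-x$ has asymptotic covariance $(1/n-1/n')J$. Since $(J^{-1})_{11}=1/v$, the increment of $\sqrt{Nv}\,\hth_1$ converges in law to the increment of $Y$.

By the induction hypothesis and the extended continuous mapping theorem, the restricted value at the next state converges in law. It is bounded by a constant times the posterior mean of $\sqrt N|\Delta|$ at that state, and so is uniformly integrable by Lemma~\ref{lem:laplace}(b). Its expectation therefore converges. Taking the maximum with the immediate reward completes the induction.

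\medskip\noindent\underline{Step 3 (convergence of regions):}
Let $n<N$, $n/N\to r\in(0,1]$ and $z\to z^\circ\in[0,\infty]$. We show that the Bayes rule eventually continues if $z^\circ<\sqrt r\,y_+(r)$, and eventually stops and chooses $A$ if $z^\circ>\sqrt r\,y_+(r)$.

The first claim follows from Step~2. For the second, note that Lemma~\ref{lem:laplace} and $N=O(n)$ give $\delta^2R_A/C=O(z^2e^{-z^2/2})$. The same bound holds at the neighbours.

Suppose that $z^\circ=\infty$. If $\delta$ stays away from zero, then eventually $R_A<C=[c_n]$ and $R_A<R_B$, so the rule stops and chooses $A$. If $\delta\to0$, Lemma~\ref{lem:exact} applies because $G\le R_A$.

Suppose that $z^\circ<\infty$. Every limit point $(r',y')$ of $\rho$-neighbours with $n'<N$ satisfies $r'\ge r$ and $y'=y+O(\rho)$. For small $\rho$, Step~1 gives $y'>y_+(r')$. Step~2 then shows that $G'/[1]'=o(\sqrt N)$, uniformly over the neighbours. Since $C'/[1]'\asymp\delta'\asymp N^{-1/2}$, Lemma~\ref{lem:exact} applies again.

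\medskip\noindent\underline{Step 4 (conclusion):}
Apply Theorem~\ref{thm:level}, with $h=1$ and $\Lambda=N$, on a compact neighbourhood of a point of $\{\theta_1=0\}$. Fix a small $r<\eta$. For each $z^\circ\in(0,\infty)$ there are states with $\hth$ tending to that point, $n/N\to r$ and $z\to z^\circ$, and along them $K\to1$. The Bayes rule eventually stops if $1-\Phi(z^\circ)<(1-\varepsilon)\kappa_+r$, and eventually continues if $1-\Phi(z^\circ)>(1+\varepsilon)\kappa_+r$. Comparison with Step~3 gives
\[
\left|\frac{b_p^+(r)}{\kappa_+r}-1\right|\le\varepsilon .
\]
The same argument applies to $b_p^-$, which proves the first assertion of the theorem.

If the second assertion fails, it fails along a sequence of states with $n/N\to r\in[0,1]$. The case $r=0$ is excluded by Theorem~\ref{thm:level} and the first assertion. If $r>0$ and $z\to\infty$, then $p\to0$, the level stays away from zero, and the rule stops by Step~3. If $r>0$ and $z$ is bounded, then $K\to1$, and Step~3 with the continuity of $b_p^\pm$ excludes a failure.
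\end{proof}

\end{document}
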